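\documentclass{article}
\usepackage{amsmath,amssymb}

\title{Short convergence proofs for multiplicative updates in non-negative kernel SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained analysis of MUNK, the multiplicative
algorithm of Potluru, Plis, M{\o}rup, Calhoun and Lane for support
vector machines (SVM) with non-negative kernels. Their bound on the
asymptotic rate follows, in a stronger form, from one line of
calculation. A second line shows that MUNK shrinks non-support vector
coefficients at least as fast as the earlier M\textsuperscript{3}
algorithm, and at most twice as fast. A single potential function
proves convergence to the global minimum for hard and soft margins,
even when the kernel matrix is singular.
\end{abstract}

\section{Introduction}

Training an SVM amounts to minimizing a convex quadratic function of
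non-negative variables. Multiplicative updates do this without a
learning rate, by rescaling each variable with a positive factor read
off from the gradient.

Sha, Saul and Lee~\cite{SSL} introduced such an algorithm,
M\textsuperscript{3}, and bounded the rate at which it removes
non-support vectors. Complete convergence proofs for it appear
in~\cite{SLSL}. For non-negative kernels, Potluru et al.~\cite{MUNK}
proposed MUNK, whose factor is a plain ratio as in non-negative matrix
factorization (NMF)~\cite{LS}. Their main result is a bound on its
asymptotic rate. They conclude that MUNK is the faster method by
comparing this upper bound with the one in~\cite{SSL}, although two
upper bounds do not order the rates themselves.

For convergence to the optimum, \cite{MUNK} appeals to convexity and
to~\cite{LS}. The argument in~\cite{LS} gives descent but not
stationarity of the limit, as Lin explains~\cite{Lin}.
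Eggermont~\cite{Egg} proved convergence of the ratio update for
non-negative least squares, where the numerator is constant. Related
ratio updates for quadratic programs are studied in~\cite{BC,XC}.

In this note we prove the rate bound, the comparison with
M\textsuperscript{3} and convergence directly. For the bound we keep
the Cauchy--Schwarz estimate of~\cite{SSL,MUNK} but apply it to one
minus the factor, rather than to its reciprocal. The calculation
in~\cite{MUNK} was already short; this removes its change of
denominator and its separate treatment of the classes, and improves the
result. For the comparison we use the quadratic equation that defines
the M\textsuperscript{3} factor without solving it. This needs no
geometry, and the bound of~\cite{SSL} becomes a corollary instead of an
input. For convergence we subtract a linear function from the
objective. No general convergence theorem or study of the set of fixed
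points is needed.

\section{NMF}

We borrow one inequality from the analysis of NMF by Lee and
Seung~\cite{LS}. If $(k_{ij})$ is symmetric with non-negative entries
and all $\alpha_i>0$, then every real vector $\delta$ satisfies
\begin{equation}\label{eq:LS}
\sum_{i,j}k_{ij}\delta_i\delta_j\le
\sum_i\frac{\delta_i^2}{\alpha_i}\sum_jk_{ij}\alpha_j .
\end{equation}
To prove it, multiply
$2\delta_i\delta_j\le\delta_i^2\alpha_j/\alpha_i+\delta_j^2\alpha_i/\alpha_j$
by $k_{ij}/2$ and sum.

\section{SVM as NMF}

Let $\phi_1,\dots,\phi_n$ be the feature vectors of the examples, with
labels $y_i=1$ in class $A$ and $y_i=-1$ in class $B$. The kernel
values $k_{ij}=\langle\phi_i,\phi_j\rangle$ are non-negative. We take
$k_{ii}>0$, without which the updates are undefined. As
in~\cite{MUNK}, hyperplanes pass through the origin, and the dual
objective is a least squares term plus a linear term:
\[
S(\alpha)=\tfrac12\|w\|^2-\sum_i\alpha_i,\qquad
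w=w(\alpha)=\sum_i\alpha_iy_i\phi_i .
\]
In the hard margin problem $S$ is minimized over $\alpha\ge0$, and the
data are assumed separable: $y_i\langle\phi_i,u\rangle\ge\rho>0$ for
some unit vector $u$ and all $i$.

Define the contributions of the same class and of the opposite class,
\[
z_i^+=\sum_{j:\,y_j=y_i}k_{ij}\alpha_j,\qquad
z_i^-=\sum_{j:\,y_j\ne y_i}k_{ij}\alpha_j .
\]
The gradient $g$ of $S$ depends on $\alpha$ only through $w$:
\begin{equation}\label{eq:g}
g_i=z_i^+-z_i^--1=y_i\langle\phi_i,w\rangle-1 .
\end{equation}
With bars marking values at a second point $\bar\alpha$, expanding the
square gives
\begin{equation}\label{eq:taylor}
S-\bar S=\bar g^{T}(\alpha-\bar\alpha)+\tfrac12\|w-\bar w\|^2 .
\end{equation}

\section{Multiplicative algorithm}

MUNK starts from a strictly positive vector and works on $A$ and $B$
in turn. A \emph{step} holds one class fixed and updates all
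coefficients of the other by
\begin{equation}\label{eq:munk}
\alpha_i\leftarrow\gamma_i\alpha_i,\qquad
\gamma_i=\frac{z_i^-+1}{z_i^+}=1-\frac{g_i}{z_i^+}.
\end{equation}
The coefficients stay positive. The following is proved in the
appendix.

\medskip\noindent\textbf{Convergence theorem.}
\emph{The objective decreases monotonically to its global minimum, $w$
converges to the optimal weight vector, and every limit point of the
iterates is a minimizer. If the minimizer is unique, the iterates
converge to it.}

\medskip
The solution is treated as unique in~\cite{MUNK}. When it is not, we
assert convergence of the classifier, but not of the coefficients that
represent it.

\section{Soft Margin}

The soft margin problem adds the constraints $\alpha_i\le C$ and does
not require separability. The algorithm starts with $0<\alpha_i\le C$
and uses
\begin{equation}\label{eq:clip}
\alpha_i\leftarrow\min\{\gamma_i\alpha_i,\,C\}.
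\end{equation}
The convergence theorem holds here too. One proof covers both
problems, with $C=\infty$ standing for the hard margin.

\section{Asymptotic convergence}

Evaluate all quantities at a minimizer $\alpha^*$ of the hard margin
problem, so that $g_j\ge0$ and $\alpha_j^*g_j=0$ for every $j$. In
particular $z_j^+\ge1$. Put
\[
d_i=\frac{y_i\langle\phi_i,w\rangle}{\|w\|},\quad d=\min_jd_j,\quad
l_i=\|\phi_i\|,\quad l=\max_jl_j,\quad
\varepsilon_i=\frac{(d_i-d)d}{l_il}.
\]
Since $\alpha^*\ne0$, some $g_j$ vanishes, and so $d=1/\|w\|$. From
\eqref{eq:g} and $\sum_j\alpha_j^*g_j=0$ we get the familiar relations
\begin{equation}\label{eq:kkt}
g_i=\frac{d_i-d}{d},\qquad \sum_j\alpha_j^*=\|w\|^2=\frac1{d^2}.
\end{equation}

The asymptotic rate is defined as in~\cite{SSL,MUNK}. Raise a
coefficient $\alpha_i^*=0$ to a value $\eta>0$, leave the others alone,
and take the limit of its update factor as $\eta\to0$. By continuity
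this is the factor at $\alpha^*$. For MUNK it is $\gamma_i$. For
M\textsuperscript{3} it is
$\mu_i=\bigl(1+\sqrt{1+4z_i^+z_i^-}\bigr)/(2z_i^+)$, the positive root
of
\begin{equation}\label{eq:m3}
z_i^+\mu_i^2=\mu_i+z_i^- .
\end{equation}

\medskip\noindent\textbf{Rate theorem.}
\emph{Every non-support vector satisfies}
\begin{gather}
\gamma_i\le1-\varepsilon_i\le
\left[1+\frac{(d_i-d)d}{l_il}\right]^{-1},\label{eq:rate}\\
\mu_i^2\le\gamma_i\le\mu_i .\label{eq:compare}
\end{gather}
\emph{Moreover, $\gamma_i<\mu_i$ exactly when $d_i>d$ and $z_i^->0$.}

\medskip
The proof is in the appendix. The outer inequality in~\eqref{eq:rate}
is the bound of~\cite{MUNK}, and the right half of~\eqref{eq:compare}
is the comparison asserted there. The left half shows that a speedup
by a factor of two, about what was observed in~\cite{MUNK}, is the
most these rates allow. It also recovers the bound of~\cite{SSL}:
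\[
\mu_i\le\sqrt{1-\varepsilon_i}\le1-\varepsilon_i/2
\le(1+\varepsilon_i/2)^{-1}.
\]

The appendix ends with two supplements, which neither theorem uses.
The bound holds along an actual run, where all coefficients move. And
if both classes are non-empty, it improves to
\begin{equation}\label{eq:sharp}
\gamma_i\le1-2\varepsilon_i .
\end{equation}

\section{Example}

Take the linear kernel on the non-negative quadrant and let $s>1$.
Place $\phi_1=(1,0)$ and $\phi_3=(s,0)$ in $A$, and $\phi_2=(0,1)$ in
$B$. At $\alpha^*=(1,1,0)$ the gradient is $(0,0,s-1)$, so this point
is optimal. Here $d=1/\sqrt2$, $d_3=s/\sqrt2$ and $l_3=l=s$, and
\[
\gamma_3=\mu_3=\frac1s,\qquad \frac{1-\gamma_3}{\varepsilon_3}=2s .
\]
Thus the two rates can coincide. Letting $s\to1$ shows that the
constant $2$ in~\eqref{eq:sharp} cannot be increased.

The point $(0,1,s^{-2})$ is also fixed by MUNK, but it is not optimal,
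since $g_1=1/s-1<0$ there. A convergence proof must exclude such
limits, which descent and convexity alone do not do.

\section{Conclusions}

The analysis of MUNK rests on the identity $\gamma_i=1-g_i/z_i^+$. At
the optimum, a bound on its denominator gives the rate. Elsewhere it
shows that each coefficient moves against its own partial derivative,
which lets one potential function force the gradient to converge. The
comparison with M\textsuperscript{3} concerns the decay of non-support
vector coefficients, as in~\cite{MUNK}. We make no claim about total
running times.

\section*{Appendix}

\subsection*{Proof of the rate theorem}

By Cauchy--Schwarz $k_{ij}\le l_il$, so \eqref{eq:munk} and
\eqref{eq:kkt} give
\begin{equation}\label{eq:line}
1-\gamma_i=\frac{g_i}{z_i^+}\ge
\frac{g_i}{l_il\sum_j\alpha_j^*}=\varepsilon_i .
\end{equation}
As $(1-\varepsilon_i)(1+\varepsilon_i)\le1$, this
proves~\eqref{eq:rate}.

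We have $\mu_i\le1$, since otherwise \eqref{eq:m3} would give
$z_i^+<1+z_i^-$, that is, $g_i<0$. Hence, by~\eqref{eq:m3},
\[
\mu_i^2=\frac{\mu_i+z_i^-}{z_i^+}\le\frac{1+z_i^-}{z_i^+}
\le\frac{1+z_i^-/\mu_i}{z_i^+}=\mu_i .
\]
The middle fraction is $\gamma_i$. The last inequality is strict
exactly when $z_i^->0$ and $\mu_i\ne1$, and $\mu_i=1$ is equivalent to
$g_i=0$, that is, to $d_i=d$. \hfill$\square$

\subsection*{Proof of the convergence theorem}

The first part below is the argument of~\cite{LS} with clipping
included. The second traps a sequence near one of its limit points, a
standard device (compare the capture theorem in~\cite{Ber}), using a
potential that we have not seen elsewhere. The third is familiar from
EM algorithms in tomography~\cite{LC}.

\medskip\noindent\emph{Descent.}
Let $\delta$ be the change in $\alpha$ during one step. It is supported
on one class, and by \eqref{eq:munk} and \eqref{eq:clip} each
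$\delta_i$ lies between $0$ and $-\alpha_ig_i/z_i^+$. Therefore
$g_i\delta_i\le0$ and $z_i^+\delta_i^2/\alpha_i\le|g_i\delta_i|$.
Applying \eqref{eq:LS} within that class,
\begin{equation}\label{eq:descent}
S(\alpha+\delta)-S(\alpha)
=\sum_ig_i\delta_i+\frac12\sum_{i,j}k_{ij}\delta_i\delta_j
\le-\frac12\sum_i|g_i\delta_i| .
\end{equation}
The iterates are bounded. This is clear if $C<\infty$. For the hard
margin, $\|w\|\ge\langle w,u\rangle\ge\rho\sum_i\alpha_i$, so the
non-increasing quantity $S$ is at least
$\frac12\rho^2(\sum_i\alpha_i)^2-\sum_i\alpha_i$, which bounds
$\sum_i\alpha_i$.

\medskip\noindent\emph{The gradient converges.}
Use a superscript $t$ for values after $t$ steps, and let $\bar\alpha$
be any limit point. Then $S^t\downarrow\bar S$. Define
\[
V^t=4(S^t-\bar S)-\bar g^{T}(\alpha^t-\bar\alpha)
=3(S^t-\bar S)+\tfrac12\|w^t-\bar w\|^2 ,
\]
where the equality is~\eqref{eq:taylor}. Thus
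$V^t\ge\frac12\|w^t-\bar w\|^2$. Since $g$ is a continuous function of
$w$, there is an $r>0$ such that $V^t<r$ implies
$|\bar g_i|\le2|g_i^t|$ for all $i$. (For $\bar g_i=0$ this is
automatic.) So whenever $V^t<r$, \eqref{eq:descent} gives
\[
V^{t+1}-V^t\le
\sum_i\bigl(|\bar g_i|-2|g_i^t|\bigr)\,|\alpha_i^{t+1}-\alpha_i^t|\le0 .
\]
Once below $r$, then, $V^t$ never increases. It tends to $0$ along a
subsequence, hence along the whole sequence. Thus $w^t\to\bar w$ and
$g^t\to\bar g$.

\medskip\noindent\emph{The limit is optimal.}
Recall that $\gamma_i=1-g_i/z_i^+$, where $z_i^+$ is positive and
bounded along the run, and that $\alpha_i$ is updated at every second
step. If $\bar g_i>0$, then eventually $\gamma_i^t\le1-c$ for some
$c>0$, so $\bar\alpha_i=0$. If $\bar g_i<0$, then eventually
$\gamma_i^t\ge1+c$ for some $c>0$. As $\alpha_i^t$ is positive and
bounded, this forces $C<\infty$ and $\alpha_i^t=C$ from some step on,
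so $\bar\alpha_i=C$. Consequently
$\bar g^{T}(\alpha-\bar\alpha)\ge0$ for every feasible $\alpha$. By
\eqref{eq:taylor}, $\bar\alpha$ is a minimizer and every minimizer has
weight vector $\bar w$. If the minimizer is unique, the bounded
sequence $\alpha^t$ has only one limit point and so converges.
\hfill$\square$

\subsection*{Supplements}

\emph{The rate along a run.}
For the hard margin, the convergence theorem gives
$g_i^t\to(d_i-d)/d$ and
$\sum_j\alpha_j^t=\frac12\|w^t\|^2-S^t\to1/d^2$. If $d_i>d$, then
$g_i^t>0$ for large $t$, and the inequality in~\eqref{eq:line} applies
at $\alpha^t$. Hence $\limsup_t\gamma_i^t\le1-\varepsilon_i$.

\medskip\noindent\emph{Proof of~\eqref{eq:sharp}.}
In view of~\eqref{eq:line} it suffices to show $z_i^+\le l_il/(2d^2)$
at $\alpha^*$. The mirror image $\phi_i-2y_id_iw/\|w\|$ of $\phi_i$ in
the hyperplane has norm $l_i$. Its inner product with a vector
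$\phi_j$ of the opposite class is $k_{ij}+2d_id_j$, so for such $j$
\[
0\le k_{ij}\le l_il-2d_id .
\]
By~\eqref{eq:kkt}, the coefficients of one of the classes sum to at
most $1/(2d^2)$. If that is the class of $i$, the claim follows from
$k_{ij}\le l_il$. If it is the opposite class, then
\[
z_i^+=z_i^-+\frac{d_i}{d}\le\frac{l_il-2d_id}{2d^2}+\frac{d_i}{d}
=\frac{l_il}{2d^2}. \qquad\square
\]

\end{document}
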